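# The Rademacher Complexity of Label Noise Handling via Side Information, up to Universal Constants

Claude

*Autonomous unpublished manuscript*

***Abstract*— Label noise handling via side information (LNSI) writes a noisy label matrix as a linear function of the features plus a row-sparse error. The linear part is constrained by a nuclear norm, a Frobenius norm, a graph Laplacian, and an entrywise box. The generalization bound of Wei *et al.* uses these constraints one at a time, and the sharper bounds known for related models cover only some of them. This article determines the Rademacher complexity of the whole class up to a universal constant. Specifically, the model with $c$ classes contains, after scaling by $\sqrt2$, a product of $c$ binary models with a shared kernel, and this product already has the complexity of the entire linear part. The result holds for all features, graphs, and radii when the whole label matrix is observed. It also holds for every sample of entries when the model can represent a label matrix. Moreover, a semidefinite program gives an explicit bound whose loss is at most the square root of a logarithm, and this loss is attained. On an explicit family, the new bound is $O(n^{-1/2})$, whereas any bound that omits the nuclear norm, the Laplacian, or the box is $\Omega(1)$.**

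***Index Terms*— Generalization bound, graph Laplacian, label noise, nuclear norm, Rademacher complexity, side information.**

## I. Introduction

A classifier trained on unreliable labels must be prevented from fitting the mistakes, and several regularizers are often combined for this purpose. The LNSI method of Wei *et al.* [1] is an example. Given the features $X$ of $n$ examples from $c$ classes, it decomposes the observed label matrix as $XZ+E$. The matrix $E$ is row-sparse. The matrix $Z$ has small nuclear and Frobenius norms, and the predictions $XZ$ are smooth on a graph and lie in $[-1,1]$.

The main result of [1], Theorem 11, bounds the Rademacher complexity of this model. It has two weaknesses. First, it takes a minimum of bounds for single constraints, so it cannot show any benefit of combining them. Second, its term for $E$ grows like $\sqrt n$ at a fixed noise rate. The second weakness is easy to repair. The first is harder, because the complexity of an intersection is not determined by the complexities of its parts. Even an exact formula for the nuclear norm ball would not resolve it.

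This article analyzes the intersection itself. The contributions are as follows.

1. We determine the complexity of LNSI up to a universal constant, with no logarithmic factor, by reducing it to $c$ binary problems (Theorem 5 and Corollary 6). The resulting risk bound has a matching lower bound under every sampling distribution (Corollary 8).
2. We give a deterministic bound, computable by semidefinite programming (Theorem 7). For a fully observed label matrix, a value $\varepsilon$ of this bound is within a factor $O(\sqrt{\ln(e+1/\varepsilon)})$ of the truth, whatever the dimensions.
3. We show that the gain is polynomial in $n$, both over [1] and over every analysis that drops the nuclear norm, the Laplacian, or the box (Section VI).

## II. Related Work

This section reviews earlier complexity bounds and then the sources of our techniques.

### A. Complexity of Regularized Matrix Classes

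The analysis in [1] rests on the norm-based bounds of Chiang *et al.* [2] and Kakade *et al.* [3]. Maurer and Pontil [4] give a sharper bound for the nuclear norm ball in terms of the feature covariance. The complexity of that ball is an expected spectral norm, as used recently in [5].

Some works treat two constraints together. Shamir and Shalev-Shwartz [6] combine the nuclear norm with boundedness by splitting the random signs into two parts, and Ledent *et al.* [7] extend this method to side information. These works are the closest to ours, and the splittings in Section IV-B generalize their idea. Local Rademacher bounds combine a norm constraint with a second-moment constraint [8]–[10]. For purely quadratic regularizers, Rosenberg and Bartlett [11] obtain matching upper and lower bounds. To our knowledge, no earlier result gives matching bounds, instance by instance, for a nuclear norm ball intersected with a general ellipsoid and a box.

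Argyriou *et al.* [12] showed that nuclear norm regularization amounts to learning a kernel shared by all tasks. Inside a Rademacher average, that kernel depends on the random signs. Our main theorem shows that it can be fixed in advance, after a multiple of the identity is added.

### B. Random Matrices

Two-sided bounds for the spectral norm of a matrix with independent weighted signs were conjectured by Latała and Świątkowski [13]. They were recently proved by Fang and extended by Meller; see [14]. These results concern the nuclear norm constraint alone, and we do not use them.

Our row and column variances are those of the noncommutative Khintchine inequality [15]. Lemma 3 adapts the barrier method of Batson *et al.* [16], in the randomized forms of Srivastava and Vershynin [17] and especially Cohen *et al.* [18]. Random damping weights also appear in [19]. Lemma 4 uses backward induction and exponential weights, which are familiar from online learning [20]. The Appendix projects a Gaussian vector onto a convex set, as Rothvoss [21] does in discrepancy theory.

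## III. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_{2,1}$ for the sum of the Euclidean norms of the rows. Let $X\in\mathbb R^{n\times d}$ have rows $X_i$, and let $L\succeq0$ be an $n\times n$ matrix, such as a graph Laplacian. Fix radii $r,\mathcal Z_F,\mathcal Z_{\rm tr}>0$ and $\mathcal E\ge0$. Let $\Theta_Z$ be the set of $Z=[z_1,\dots,z_c]\in\mathbb R^{d\times c}$ such that

$$\|Z\|_*\le r,\quad \|Z\|_F^2\le\mathcal Z_F,\quad \operatorname{tr}\big((XZ)^\top LXZ\big)\le\mathcal Z_{\rm tr},\quad XZ\in[-1,1]^{n\times c}. \tag{1}$$

The LNSI class $\mathcal F$ consists of the functions $f(i,j)=(XZ+E)_{ij}$ with $Z\in\Theta_Z$ and $\|E\|_{2,1}\le\mathcal E$.

A sample $S$ is a list of $m$ entries $(i_\alpha,j_\alpha)$, with repetitions allowed. For independent uniform signs $\sigma_\alpha$, define

$$\mathcal R_S(\mathcal F)=\frac1m\,\mathbb E\max_{f\in\mathcal F}\sum_{\alpha=1}^m\sigma_\alpha f(i_\alpha,j_\alpha).$$

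For $m=nc$, Theorem 11 of [1] bounds the expectation of this quantity over $S$ by

$$\min\Big\{r\mathcal X\sqrt{\tfrac{\ln(2\max(d,c))}{nc}},\ \mathcal Z\mathcal X\sqrt{\tfrac2{nc}}\Big\}+\mathcal E\sqrt{\tfrac{3\ln c}{nc}}. \tag{2}$$

Here $\mathcal X=\max_i|X_i|$. The number $\mathcal Z^2$ is the least of $\mathcal Z_F$, $\mathcal Z_{\rm tr}/\lambda_{\min}(X^\top LX)$, and $nc/\lambda_{\min}(X^\top X)$, and it is $\mathcal Z_F$ if either eigenvalue vanishes.

We call $S$ *complete* if it lists every entry once, as in the LNSI training problem. We call the model *realizable* if $XZ\in\{-1,1\}^{n\times c}$ for some $Z\in\Theta_Z$. This holds when the clean label matrix is feasible, which is the premise of LNSI.

Let $m_j$ be the number of $\alpha$ with $j_\alpha=j$. Collect the corresponding rows $X_{i_\alpha}$ in $X^{(j)}\in\mathbb R^{m_j\times d}$ and the corresponding signs in $\sigma^j$. The vectors $g_j=X^{(j)\top}\sigma^j$ are independent. Put $\Sigma=\sum_\alpha\sigma_\alpha e_{i_\alpha}e_{j_\alpha}^\top$. Since $Z$ and $E$ vary separately,

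$$m\,\mathcal R_S(\mathcal F)=W+\mathcal E\nu,\qquad W=\mathbb E\max_{Z\in\Theta_Z}\sum_j\langle g_j,z_j\rangle,\qquad \nu=\mathbb E\max_i|\Sigma_i|. \tag{3}$$

We always have $\nu\le\sqrt m$, and $\nu=\sqrt c$ for the complete sample. It remains to determine $W$. We use the following standard facts.

**(F1)** The relation $zz^\top\preceq AA^\top$ holds if and only if $z=Av$ for some $|v|\le1$. Also, $\|AB\|_*\le\|A\|_F\|B\|_F$. If $\|Z\|_*\le r$, the singular value decomposition gives

$$z_j=rUv_j,\qquad U\in\mathbb R^{d\times d},\quad\|U\|_F\le1,\quad\textstyle\sum_j|v_j|^2\le1. \tag{4}$$

**(F2)** If $h$ is a seminorm and $\sigma$ is a vector of independent uniform signs, then $\mathbb Eh(\sigma)^2\le2(\mathbb Eh(\sigma))^2$ [22].

**(F3)** If $F$ is convex and $a$-Lipschitz, then $\ln\mathbb Ee^{\lambda(F(\sigma)-\mathbb EF(\sigma))}\le2\lambda^2a^2$ for $\lambda\ge0$ [23, proofs of Theorems 6.7 and 6.10].

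**(F4)** Let $\mathcal C_1,\mathcal C_2,\mathcal C_3$ be closed convex sets containing $0$ in a Euclidean space, one of them bounded. Let $h_1,h_2,h_3$ be their support functions. The support function of their intersection at $g$ is $\inf\{h_1(x_1)+h_2(x_2)+h_3(x_3):x_1+x_2+x_3=g\}$. This follows from [24, Theorem 16.4]. No closure is needed, since the infimum is a finite convex function of $g$.

## IV. The Proposed Complexity Measures

Section IV-A defines the quantity that characterizes $W$. Section IV-B gives its dual form and a computable relaxation.

### A. Model

Define

$$K=\{z\in\mathbb R^d:\|Xz\|_\infty\le1\},\qquad Q=\frac12\Big(\frac{I}{\mathcal Z_F}+\frac{X^\top LX}{\mathcal Z_{\rm tr}}\Big).$$

Every $Z\in\Theta_Z$ has $z_j\in K$ and $\sum_jz_j^\top Qz_j\le1$.

Let $\mathcal D$ be the set of pairs $(D,p)$, where $D\succeq0$ is $d\times d$ with $\operatorname{tr}D\le1$, and $p\in[0,1]^c$ has $\sum_jp_j\le1$. The matrix $D$ is a shared kernel, and $p_j$ is the share of the budget given to class $j$. Each pair defines $c$ symmetric convex sets of binary classifiers:

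$$T_j(D,p)=\big\{z\in K:\ z^\top Qz\le p_j,\ \ zz^\top\preceq r^2p_j(D+p_jI)\big\}.$$

Our complexity measure is

$$\Psi=\sup_{(D,p)\in\mathcal D}\ \sum_{j=1}^c\mathbb E\max_{z\in T_j(D,p)}\langle g_j,z\rangle. \tag{5}$$

The supremum is outside the expectations. Thus each summand is the unnormalized Rademacher complexity of a fixed class of scalar linear functions.

### B. Optimization

A *splitting* is a decomposition $g_j=\phi_j+\psi_j+X^\top\eta_j$, $j=1,\dots,c$, in which $\phi_j,\psi_j,\eta_j$ are functions of $\sigma^j$ alone. Put

$$N(\phi)^2=\Big\|\sum_j\mathbb E\phi_j\phi_j^\top\Big\|+\max_j\mathbb E|\phi_j|^2=\max_{(D,p)\in\mathcal D}\sum_j\mathbb E\,\phi_j^\top(D+p_jI)\phi_j, \tag{6}$$

and define, with the infimum over all splittings,

$$\Phi=\inf\Big\{rN(\phi)+\Big(\sum_j\mathbb E\,\psi_j^\top Q^{-1}\psi_j\Big)^{1/2}+\sum_j\mathbb E\|\eta_j\|_1\Big\}. \tag{7}$$

Linear splittings lead to a deterministic problem. For $A_j,B_j\in\mathbb R^{m_j\times d}$ and $H_j\in\mathbb R^{n\times m_j}$, let $N_0(A)^2=\|\sum_jA_j^\top A_j\|+\max_j\|A_j\|_F^2$ and

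$$\begin{aligned}\Gamma=\min\ \ &rN_0(A)+\Big(\sum_j\|B_jQ^{-1/2}\|_F^2\Big)^{1/2}+\sum_j\|H_j\|_{2,1}\\ \text{s.t. }\ &X^{(j)}=A_j+B_j+H_j^\top X,\qquad j=1,\dots,c.\end{aligned} \tag{8}$$

This is a semidefinite program of polynomial size. The splitting $\phi_j=A_j^\top\sigma^j$, $\psi_j=B_j^\top\sigma^j$, $\eta_j=H_j\sigma^j$ has $\mathbb E\|\eta_j\|_1\le\|H_j\|_{2,1}$. Hence

$$\Phi\le\Gamma. \tag{9}$$

## V. Theoretical Analyses

We first show that $\Psi$ bounds $W$ from below and is equivalent to $\Phi$. We then bound $W$ from above by means of $\Phi$. The generalization bound follows from these two steps.

### A. Properties of the Binary Classes

**Lemma 1:** The following statements hold.

1) $T_1(D,p)\times\dots\times T_c(D,p)\subseteq\sqrt2\,\Theta_Z$ for all $(D,p)\in\mathcal D$. Hence $\Psi\le\sqrt2\,W$.

2) $\sum_j|X^{(j)}z_j|\le2\Psi$ for all $Z\in\Theta_Z$.

3) If $S$ is complete, then $\sqrt c\,\|XZ\|_F\le\sqrt6\,\Psi$ for all $Z\in\Theta_Z$.

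*Proof:* 1) Let $z_j\in T_j(D,p)$. By (F1), $z_j=r\sqrt{p_j}\,(D^{1/2}a_j+\sqrt{p_j}\,b_j)$ with $|a_j|^2+|b_j|^2\le1$. Therefore

$$\frac{\|Z\|_*}{r}\le\Big(\sum_jp_j|a_j|^2\Big)^{1/2}+\sum_jp_j|b_j|\le\Big(\sum_jp_j|a_j|^2\Big)^{1/2}+\Big(\sum_jp_j|b_j|^2\Big)^{1/2}\le\sqrt2.$$

Since $\sum_jz_j^\top Qz_j\le1$ and $z_j\in K$, the matrix $Z/\sqrt2$ also satisfies the other constraints in (1).

2) Use (4), and set $D=UU^\top$ and $p_j=(|v_j|^2+z_j^\top Qz_j)/2$. Then $(D,p)\in\mathcal D$ and $z_jz_j^\top\preceq r^2|v_j|^2D$, so $\pm z_j/\sqrt2\in T_j(D,p)$. The claim follows because (F2) gives $\mathbb E|\langle g_j,z_j\rangle|\ge|X^{(j)}z_j|/\sqrt2$.

3) The numbers $s_j=|z_j|^2/r^2+z_j^\top Qz_j+1/c$ have sum at most $3$. Hence $|Xz_j|^2\ge s_j\|XZ\|_F^2/3$ for some $j$. Put $z=z_j/\sqrt{cs_j}$, $D=czz^\top/r^2$, and $p=(1/c,\dots,1/c)$. Then $(D,p)\in\mathcal D$, and $\pm z$ belongs to all $c$ sets $T_1(D,p),\dots,T_c(D,p)$. By (F2), $\Psi\ge c|Xz|/\sqrt2\ge\sqrt{c/6}\,\|XZ\|_F$. □

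**Lemma 2:** $\Psi\le\Phi\le\sqrt{20}\,\Psi$.

*Proof:* For any splitting and any $z\in T_j(D,p)$,

$$\langle g_j,z\rangle\le r\sqrt{p_j}\,\big(\phi_j^\top(D+p_jI)\phi_j\big)^{1/2}+\sqrt{p_j}\,\big(\psi_j^\top Q^{-1}\psi_j\big)^{1/2}+\|\eta_j\|_1.$$

Maximize over $z$, take expectations, and sum over $j$. The Cauchy–Schwarz inequality gives $\Psi\le\Phi$.

For the converse, replace $N(\phi)$ in (7) by $(\sum_j\mathbb E\phi_j^\top(D+p_jI)\phi_j)^{1/2}$. The resulting objective is continuous, convex in the splitting, and concave in $(D,p)$. The set $\mathcal D$ is compact and convex. By (6) and Sion's minimax theorem [25], there is a pair $(D,p)$ for which the infimum is still $\Phi$.

Consider the finite-dimensional space of tuples $(z_j)$, where $z_j$ is an $\mathbb R^d$-valued function of $\sigma^j$. Give it the inner product $\sum_j\mathbb E\langle z_j,z_j'\rangle$. The three terms of the objective are the support functions of the sets

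$$\Big\{z_j=r(D+p_jI)^{1/2}v_j:\ \sum_j\mathbb E|v_j|^2\le1\Big\},\qquad\Big\{\sum_j\mathbb Ez_j^\top Qz_j\le1\Big\},\qquad\{z_j\in K\text{ always, for all }j\}.$$

For the third term, we use the linear programming identity $\sup_{z\in K}\langle\chi,z\rangle=\inf\{\|\eta\|_1:X^\top\eta=\chi\}$. By (F4), some tuple in all three sets satisfies $\sum_j\mathbb E\langle g_j,z_j\rangle=\Phi$.

Set $q_j=(p_j+\mathbb Ez_j^\top Qz_j+\mathbb E|v_j|^2)/3$, so that $(D,q)\in\mathcal D$. If $q_j=0$, then $z_j=0$. Otherwise, define $t_j\ge1$ by

$$t_j^2=1+\frac{z_j^\top Qz_j+3|v_j|^2}{q_j},\qquad\text{so that}\qquad\mathbb Et_j^2\le10.$$

Since $z_jz_j^\top\preceq3r^2|v_j|^2(D+q_jI)$, we have $z_j/t_j\in T_j(D,q)$. The function $h_j=\max_{z\in T_j(D,q)}\langle g_j,z\rangle$ is a seminorm of $\sigma^j$. By (F2),

$$\mathbb E\langle g_j,z_j\rangle\le\mathbb E\,t_jh_j\le\big(10\,\mathbb Eh_j^2\big)^{1/2}\le\sqrt{20}\,\mathbb Eh_j.$$

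Summing over $j$ completes the proof. □

### B. Decoupling the Classes

The maximizer in (3) chooses both factors in (4) after seeing all the signs. Lemma 3 controls the factor $U$ by weights, where the weight of class $j$ depends only on classes $j,\dots,c$. Lemma 4 replaces $|v_j|$ by a bound that depends only on classes $1,\dots,j-1$. These two quantities are independent, which is why no logarithm appears.

**Lemma 3:** Let $\phi_1,\dots,\phi_c$ be independent random vectors, each taking finitely many values. Let $C_j=\mathbb E\phi_j\phi_j^\top$ and suppose $\theta=\max_j\operatorname{tr}C_j>0$. There are functions $\omega_j\ge1$ of $(\phi_j,\dots,\phi_c)$ such that $\mathbb E\omega_j\le2$ and, for every outcome,

$$\sum_j\frac{\phi_j\phi_j^\top}{\omega_j}\preceq\theta I+\sum_jC_j. \tag{10}$$

*Proof:* Start with $M_{c+1}=\theta I$. For $j=c,\dots,1$, define

$$\bar M_j=M_{j+1}+C_j,\qquad\omega_j=1+\phi_j^\top\bar M_j^{-1}\phi_j,\qquad M_j=\bar M_j-\phi_j\phi_j^\top/\omega_j.$$

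If $M_{j+1}\succ0$, the Sherman–Morrison formula gives

$$M_j^{-1}=\bar M_j^{-1}+\bar M_j^{-1}\phi_j\phi_j^\top\bar M_j^{-1}\succ0.$$

Thus the recursion is well defined, and $M_1\succ0$ implies (10).

The matrix $\bar M_j$ is independent of $\phi_j$. The matrix $G=\bar M_j^{-1/2}C_j\bar M_j^{-1/2}$ satisfies $0\preceq G\prec I$, so $I+G\preceq(I-G)^{-1}$. Consequently,

$$\mathbb E[M_j^{-1}\mid\phi_{j+1},\dots,\phi_c]=\bar M_j^{-1}+\bar M_j^{-1}C_j\bar M_j^{-1}\preceq(\bar M_j-C_j)^{-1}=M_{j+1}^{-1}.$$

By induction, $\mathbb E\bar M_j^{-1}\preceq\mathbb EM_{j+1}^{-1}\preceq I/\theta$. Hence $\mathbb E\omega_j=1+\operatorname{tr}(C_j\,\mathbb E\bar M_j^{-1})\le2$. □

**Lemma 4:** Let $0=c_0<c_1<\dots<c_b=c$, and call $\{j:c_{l-1}<j\le c_l\}$ the $l$th block. Suppose that $a_l\ge0$ and that $\sum_{j\text{ in block }l}|X^{(j)}z_j|^2\le a_l^2$ for all $Z\in\Theta_Z$ and all $l$. Then

$$W\le2\Phi+(2+2\ln2)\Delta,\qquad\Delta=\sum_{l=1}^ba_l\sqrt{c_l}.$$

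*Proof:* By continuity, we may assume that all $a_l>0$.

*Step 1: Discretization.* Put $\tau_l=a_l/\sqrt{c_l}$ and $\pi_j=\Delta^{-1}\sum_{l:\,c_l\ge j}\tau_l$. The $\pi_j$ are positive and sum to $1$. Let $\mathcal N$ be the finite set of vectors $k\in\{1,2,\dots\}^c$ with $\sum_j\pi_jk_j\le2$.

For $k\in\mathcal N$, let $F_k$ be the maximum of $\sum_j\langle g_j,z_j\rangle$ over those $Z\in\Theta_Z$ that can be written as

$$z_j=rUv_j,\qquad U\in\mathbb R^{d\times d},\quad\|U\|_F\le1,\quad|v_j|^2\le\pi_jk_j. \tag{11}$$

Taking $k_j=1+\lfloor|v_j|^2/\pi_j\rfloor$ in (4) shows that $W=\mathbb E\max_{k\in\mathcal N}F_k$. Each $F_k$ is a maximum of linear functions of the signs. It is convex, and it is $a_l$-Lipschitz in the signs of block $l$.

*Step 2: Choosing $k$ one block at a time.* Write $k^l=(k_1,\dots,k_{c_l})$ for a prefix of a member of $\mathcal N$. Let $\mathbb E_l$ denote expectation over the signs of block $l$. Define

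$$V_b(k)=F_k,\qquad V_{l-1}(k^{l-1})=\max_{k^l\text{ extending }k^{l-1}}\mathbb E_lV_l(k^l).$$

The function $V_l(k^l)$ depends on the signs of blocks $1,\dots,l$. It is convex and $a_l$-Lipschitz in block $l$, because maxima and averages preserve these properties. Choosing the maximizers successively gives a random $\kappa\in\mathcal N$ with $V_0=\mathbb EF_\kappa$. Each $\kappa_j$ depends only on the signs of blocks before the one containing $j$.

To compare $W$ with $V_0$, introduce the penalties $\rho_l(k^l)=\tau_l\ln2\sum_{j\le c_l}k_j$. They satisfy

$$\sum_{k^l}e^{-\rho_l/\tau_l}\le\Big(\sum_{s\ge1}2^{-s}\Big)^{c_l}=1,\qquad\sum_l\rho_l=\Delta\ln2\sum_j\pi_jk_j\le2\Delta\ln2.$$

Let $J_l=\max_{k^l}(V_l-\rho_1-\dots-\rho_l)$ and $J_0=V_0$. By (F3),

$$\mathbb E_le^{J_l/\tau_l}\le\sum_{k^l}e^{-\rho_l/\tau_l}\exp\Big(\frac{\mathbb E_lV_l-\rho_1-\dots-\rho_{l-1}}{\tau_l}+\frac{2a_l^2}{\tau_l^2}\Big)\le\exp\Big(\frac{J_{l-1}}{\tau_l}+\frac{2a_l^2}{\tau_l^2}\Big).$$

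Jensen's inequality gives $\mathbb E_lJ_l\le J_{l-1}+2a_l\sqrt{c_l}$. Summing over $l$, we obtain

$$W\le\mathbb EJ_b+2\Delta\ln2\le\mathbb EF_\kappa+(2+2\ln2)\Delta. \tag{12}$$

*Step 3: Bounding $\mathbb EF_\kappa$.* Fix a splitting, and take the weights $\omega_j$ from Lemma 3. If $\phi=0$, take $\omega_j=1$. The right side of (10) is at most $N(\phi)^2I$. For every $Z\in\Theta_Z$ of the form (11) with $k=\kappa$, the Cauchy–Schwarz inequality gives

$$\sum_j\langle\phi_j,z_j\rangle\le r\Big(\sum_j\pi_j\kappa_j\omega_j\Big)^{1/2}\Big(\sum_j\frac{|U^\top\phi_j|^2}{\omega_j}\Big)^{1/2}\le rN(\phi)\Big(\sum_j\pi_j\kappa_j\omega_j\Big)^{1/2}.$$

Now $\kappa_j$ is a function of $\sigma^1,\dots,\sigma^{j-1}$, while $\omega_j$ is a function of $\sigma^j,\dots,\sigma^c$. By independence,

$$\mathbb E\sum_j\pi_j\kappa_j\omega_j\le2\,\mathbb E\sum_j\pi_j\kappa_j\le4.$$

The other two parts of the splitting satisfy $\sum_j\langle\psi_j,z_j\rangle\le(\sum_j\psi_j^\top Q^{-1}\psi_j)^{1/2}$ and $\langle X^\top\eta_j,z_j\rangle\le\|\eta_j\|_1$. Taking expectations and then the infimum over splittings gives $\mathbb EF_\kappa\le2\Phi$. Together with (12), this proves the lemma. □

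### C. Generalization Bound

We can now state the main result.

**Theorem 5:** For all $X$, $L$, and radii, and for every sample $S$,

$$\frac{\Psi}{\sqrt2}\ \le\ m\,\mathcal R_S(\mathcal F)-\mathcal E\nu\ \le\ 9\Psi+10\sum_{j=1}^c\sqrt{m_j}. \tag{13}$$

If the sample is complete or the model is realizable, then

$$\frac{\Psi}{\sqrt2\,m}+\frac{\mathcal E\nu}{m}\ \le\ \mathcal R_S(\mathcal F)\ \le\ \frac{29\,\Psi}{m}+\frac{\mathcal E\nu}{m}. \tag{14}$$

*Proof:* The lower bounds follow from (3) and Lemma 1.

For the upper bounds, order the classes so that $m_1\ge\dots\ge m_c$, and take $c_l=\min(2^l-1,c)$. Block $l$ starts at $j=2^{l-1}$ and has at most $2^{l-1}$ members. The box constraint gives $|X^{(j)}z_j|^2\le m_j$, so we may take $a_l^2=2^{l-1}m_{2^{l-1}}$. By monotonicity of the $m_j$,

$$\Delta\le\sqrt2\sum_l2^{l-1}\sqrt{m_{2^{l-1}}}\le2\sqrt2\sum_j\sqrt{m_j}.$$

Lemma 4 then yields

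$$W\le2\Phi+10\sum_j\sqrt{m_j}, \tag{15}$$

and (13) follows from Lemma 2.

If the model is realizable, part 2 of Lemma 1 gives $\sum_j\sqrt{m_j}\le2\Psi$. Thus

$$W\le2\Phi+20\Psi\le29\Psi. \tag{16}$$

If the sample is complete, apply Lemma 4 with one block and $a_1=\max_{Z\in\Theta_Z}\|XZ\|_F$. Part 3 of Lemma 1 gives $\Delta\le\sqrt6\,\Psi$. Thus

$$W\le2\Phi+9\Psi\le18\Psi. \tag{17}$$

This proves (14). □

Exact realizability is not essential. If some feasible $Z$ has $|(XZ)_{ij}|\ge\beta>0$ on the sample, the same proof gives (14) with $9+20/\beta$ in place of $29$.

For the complete sample, a single binary problem suffices.

**Corollary 6:** Let $S$ be complete, let $\sigma$ be uniform on $\{-1,1\}^n$, and put

$$\Psi_1=\sup_{D\succeq0,\ \operatorname{tr}D\le1}\ \frac1n\,\mathbb E\max\Big\{\sigma^\top Xz:\ \|Xz\|_\infty\le1,\ z^\top Qz\le\frac1c,\ zz^\top\preceq\frac{r^2}c\Big(D+\frac Ic\Big)\Big\}.$$

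Then, for all $X$, $L$, and radii,

$$\frac{\Psi_1}{\sqrt2}\le\mathcal R_S(\mathcal F)-\frac{\mathcal E}{n\sqrt c}\le36\,\Psi_1.$$

*Proof:* Let $\bar p=(1/c,\dots,1/c)$. Then $T_j(D,p)\subseteq\max(1,cp_j)\,T_j(D,\bar p)$ and $\sum_j\max(1,cp_j)\le2c$. Hence $m\Psi_1\le\Psi\le2m\Psi_1$. Now use Lemma 1, (17), and $\nu=\sqrt c$. □

The next theorem replaces $\Psi$ by the deterministic quantity (8).

**Theorem 7:** For every sample, $W\le2\Gamma+10\sum_j\sqrt{m_j}$. If the sample is complete or the model is realizable, then $W\le22\,\Gamma$. Conversely, for every sample with $\Gamma>0$,

$$W\ge\frac{\Gamma}{26\sqrt\Lambda},\qquad\Lambda=\ln\Big(e+\frac{8\sqrt{mnc}}{\Gamma}\Big). \tag{18}$$

The upper bounds follow from (15)–(17) and $\Psi\le\Phi\le\Gamma$. The lower bound is proved in the Appendix. When $m=nc$, the factor $\Lambda$ depends only on the normalized bound $\Gamma/m$.

Finally, we pass to the risk. Let $R_\ell$ and $\hat R_\ell$ denote the expected and empirical values of $\ell(f(i,j),y)$.

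**Corollary 8:** Let the model be realizable, and let $m$ triples $(i_\alpha,j_\alpha,y_\alpha)$ be drawn independently from any one distribution. Let $\ell$ be $L_\ell$-Lipschitz in the prediction, with values in $[0,\mathcal B]$ on $\mathcal F$. With probability at least $1-\delta$,

$$\sup_{f\in\mathcal F}\big(R_\ell(f)-\hat R_\ell(f)\big)\le\frac{2L_\ell}{m}\,\mathbb E_S[29\Psi+\mathcal E\nu]+\mathcal B\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

The same holds with $22\Gamma$ in place of $29\Psi$. Conversely, for every distribution of the entries, there are a label distribution and a $1$-Lipschitz loss for which the left side has expectation at least $\mathbb E_S[\Psi/\sqrt2+\mathcal E\nu]/m$.

*Proof:* With probability at least $1-\delta$, the left side is at most $2L_\ell\,\mathbb E_S\mathcal R_S(\mathcal F)+\mathcal B\sqrt{\ln(1/\delta)/(2m)}$. This is the standard Rademacher bound combined with contraction [26]. Apply Theorems 5 and 7.

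For the converse, let $y$ be a uniform sign independent of $(i,j)$, and let $\ell(a,y)=1+\mathcal E-ya$. The left side is then $\sup_f\frac1m\sum_\alpha y_\alpha f(i_\alpha,j_\alpha)$. Its expectation is $\mathbb E_S\mathcal R_S(\mathcal F)$, so (14) applies. □

## VI. Comparisons and Examples

We compare the results with (2) in Section VI-A and with other possible analyses in Section VI-B. Section VI-C examines their sharpness.

### A. Comparison With the Original Bound

Using only one term of (8) at a time gives

$$\Gamma/m\le\min\{r,\mathcal Z\}\,\mathcal X\sqrt{2/m}. \tag{19}$$

Indeed, the choice $A_j=X^{(j)}$ costs at most $r\mathcal X\sqrt{2m}$. The choice $B_j=X^{(j)}$ costs at most $\mathcal X\sqrt{m\|Q^{-1}\|}$, and $\|Q^{-1}\|\le2\min\{\mathcal Z_F,\mathcal Z_{\rm tr}/\lambda_{\min}(X^\top LX)\}$. If $X^\top X$ is invertible, the choice $H_j^\top=X^{(j)}(X^\top X)^{-1}X^\top$ costs at most $\mathcal X\sqrt{mnc/\lambda_{\min}(X^\top X)}$. Since also $\Psi\le\Gamma$ and $\nu\le\sqrt m$, the upper bound in (14) never exceeds a constant multiple of (2) when $m=nc$ and $c\ge2$.

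For the complete sample, the exact noise term $\mathcal E/(n\sqrt c)$ is smaller than the one in (2) by the factor $\sqrt{3n\ln c}$. If a fraction $\zeta$ of the labels is wrong, the true error matrix has $\|E\|_{2,1}=2\sqrt2\,\zeta n$. With this radius, the noise term is $2\sqrt2\,\zeta/\sqrt c$, whereas the one in (2) diverges with $n$.

### B. Joint Effect of the Constraints

Let $k\ge2$, $c=k^2$, and $n=d=2c+k$. Divide the examples into three groups of sizes $c$, $c$, and $k$, and set

$$X=\operatorname{diag}(cI_c,\ c^2I_c,\ c^2I_k),\qquad L=\operatorname{diag}(0,\ c\Pi,\ 0),\qquad\Pi=I_c-\mathbf 1\mathbf 1^\top/c.$$

Thus the graph is a clique on the second group. Take $r=\mathcal Z_F=\mathcal Z_{\rm tr}=1$, $\mathcal E=0$, and the complete sample, so that $2c^2\le m\le3c^2$.

**Proposition 9:** In this example, $\mathcal R_S(\mathcal F)\le44/\sqrt c$. If the nuclear norm, Laplacian, or box constraint is deleted, the complexity is at least $1/5$. If the box is replaced by its consequence $\|XZ\|_F^2\le nc$, as in [1], the complexity is at least $c^{-1/4}/\sqrt3$.

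*Proof:* In (8), take

$$A_j=\operatorname{diag}(cI_c,0,0),\qquad B_j=\operatorname{diag}(0,c^2\Pi,0),\qquad H_j=\operatorname{diag}(0,I_c-\Pi,I_k).$$

The three terms are at most $\sqrt2\,c^{3/2}$, $\sqrt{2c}$, and $2c^{3/2}$. Hence $\Gamma\le4c^{3/2}$, and Theorem 7 gives the first claim.

For the other claims, let $\Sigma^{[1]},\Sigma^{[2]},\Sigma^{[3]}$ be the three row groups of $\Sigma$. In each case, we specify $XZ$ on one group and set it to zero elsewhere.

- Without the nuclear norm, use $\Sigma^{[1]}$ on the first group. Then $\|Z\|_F=1$ and $\langle\Sigma,XZ\rangle=c^2$.
- Without the Laplacian, use $\Sigma^{[2]}$ on the second group. Then $\|Z\|_*\le c^{-1/2}$ and $\langle\Sigma,XZ\rangle=c^2$.
- Without the box, use $\sqrt c\,\mathbf 1v^\top$ on the second group, where $v$ holds the signs of the column sums of $\Sigma^{[2]}$. Then $\|Z\|_*\le c^{-1/2}$ and $LXZ=0$. By (F2), $\mathbb E\langle\Sigma,XZ\rangle\ge c^2/\sqrt2$.
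- With the relaxed box, use $\sqrt{n/k}\,\Sigma^{[3]}$ on the third group. Then $\|XZ\|_F^2=nc$ and $\|Z\|_*\le\sqrt{knc}/c^2\le1$, while $\langle\Sigma,XZ\rangle=m\sqrt{k/n}$.

In each case, all remaining constraints hold. Dividing by $m$ proves the claims. □

These are lower bounds on the true complexities of the enlarged classes. They therefore apply to every Rademacher bound obtained through those classes, however sharp it is.

### C. Sharpness

*1) A condition is needed in (14).* Let $n=d=c=2^k$, $X=I$, $L=0$, and $r=\mathcal Z_F=1$. Sample each diagonal entry $k$ times. With probability at least $1-1/e$, all $k$ signs of some entry are positive. Since $e_je_j^\top\in\Theta_Z$, we get $W\ge(1-1/e)k$. However, $A_j=X^{(j)}$ gives $\Psi\le\Gamma\le\sqrt{2k}$. This is the familiar obstruction for spectral norms discussed in [13] and [14].

*2) The logarithm in (18) is attained.* Let the rows of $X$ be a $1/2$-net of the unit sphere of $\mathbb R^d$, of size at most $5^d$, together with $5^d$ copies of each standard basis vector. Take the complete sample. Every $z\in K$ has $|z|\le2$, so $W\le2c\sqrt n$.

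Let $P=(X^\top X)^{-1/2}X^\top$. The rows of $XP$ have norm $1$, and

$$\operatorname{tr}(XP)=\|X\|_*\ge d\,5^{d/2}\ge\sqrt{nd/2}.$$

For sufficiently large radii, the matrices $P_j=P$ satisfy the three inequalities (20) in the Appendix. Adding those inequalities for any feasible point of (8) gives $\Gamma\ge c\sqrt{nd/2}$. It follows that $\Lambda\le\ln(e+16\cdot5^{d/2})\le4d$ and

$$W\le\sqrt{8/d}\;\Gamma\le6\,\Gamma/\sqrt\Lambda.$$

Thus $W/\Gamma\to0$ as $d\to\infty$, at the rate given by (18).

## VII. Conclusion

The Rademacher complexity of LNSI is, up to a universal constant, that of a one-versus-rest model with a fixed shared kernel, plus an exact noise term. This holds for the complete label matrix without assumptions, and for every sample when the model is realizable. In the remaining case, our bounds differ by a constant factor and an additive term of at most $10\sqrt{c/m}$. The semidefinite bound is explicit, and its worst-case loss has been determined. As in [1], the risk bound refers to the distribution of the observed labels. A guarantee for the clean labels would also require a model of the noise.

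## Appendix
## Proof of the Lower Bound in Theorem 7

We need three facts about a standard Gaussian vector $\gamma$.

- **(G1)** A $1$-Lipschitz real function of $\gamma$ has variance at most $1$. This is the Gaussian Poincaré inequality [23].
- **(G2)** For vectors $w_i$, Šidák's inequality [27] states that $\Pr(\max_i|\langle w_i,\gamma\rangle|\le t)\ge\prod_i\Pr(|\langle w_i,\gamma\rangle|\le t)$.
- **(G3)** For a closed set $\mathcal C$ of positive measure, $\mathbb E\operatorname{dist}(\gamma,\mathcal C)^2\le2\ln(1/\Pr(\gamma\in\mathcal C))$. This is Talagrand's transportation inequality [28], applied to the Gaussian measure conditioned on $\mathcal C$.

*Proof of (18):* Keep $X$ and $Q$ fixed, and regard the value of (8) as a function of the left sides $X^{(j)}$ of its constraints. This function is a finite seminorm. By the Hahn–Banach theorem, there are $P_j\in\mathbb R^{d\times m_j}$ with $\sum_j\operatorname{tr}(X^{(j)}P_j)=\Gamma$ such that, for all $A$, $B$, and $H$,

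$$\begin{aligned}\textstyle\sum_j\operatorname{tr}(A_jP_j)&\le rN_0(A),\\ \textstyle\sum_j\operatorname{tr}(B_jP_j)&\le\big(\textstyle\sum_j\|B_jQ^{-1/2}\|_F^2\big)^{1/2},\\ \textstyle\sum_j\operatorname{tr}(H_j^\top XP_j)&\le\textstyle\sum_j\|H_j\|_{2,1}.\end{aligned} \tag{20}$$

The last inequality says that every row of $XP_j$ has norm at most $1$.

Let $t=2\sqrt\Lambda\ge2$. Realize $\sigma^j$ as the sign vector of a standard Gaussian vector $\gamma_j\in\mathbb R^{m_j}$. Let $u_j$ be the Euclidean projection of $\gamma_j$ onto the symmetric convex set $\{u:\|XP_ju\|_\infty\le t\}$. This projection is odd and $1$-Lipschitz, so (G1) gives $\mathbb Eu_ju_j^\top\preceq I$. By (G2), the set has Gaussian measure at least $(1-e^{-t^2/2})^n$. By (G3),

$$\mathbb E|\gamma_j-u_j|^2\le4ne^{-t^2/2}.$$

We have $\mathbb E\langle g_j,P_j\gamma_j\rangle=\sqrt{2/\pi}\,\operatorname{tr}(X^{(j)}P_j)$ and $\mathbb E|P_j^\top g_j|^2=\|X^{(j)}P_j\|_F^2\le m_j$. The Cauchy–Schwarz inequality and the choice of $t$ therefore give

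$$\sum_j\mathbb E\langle g_j,P_ju_j\rangle\ge\sqrt{2/\pi}\,\Gamma-2\sqrt{mnc}\,e^{-t^2/4}\ge\frac\Gamma2. \tag{21}$$

Next, take any splitting, and set $A_j=\mathbb Eu_j\phi_j^\top$ and $B_j=\mathbb Eu_j\psi_j^\top$. For any $x$ and any unit vector $y$,

$$(y^\top A_jx)^2\le\mathbb E\langle y,u_j\rangle^2\,\mathbb E\langle x,\phi_j\rangle^2\le\mathbb E\langle x,\phi_j\rangle^2.$$

Hence $A_j^\top A_j\preceq\mathbb E\phi_j\phi_j^\top$, and likewise $B_j^\top B_j\preceq\mathbb E\psi_j\psi_j^\top$. The first two inequalities in (20) yield

$$\sum_j\mathbb E\langle\phi_j,P_ju_j\rangle\le rN(\phi),\qquad\sum_j\mathbb E\langle\psi_j,P_ju_j\rangle\le\Big(\sum_j\mathbb E\psi_j^\top Q^{-1}\psi_j\Big)^{1/2}.$$

Also, $\langle X^\top\eta_j,P_ju_j\rangle\le t\|\eta_j\|_1$. Adding these bounds and taking the infimum over splittings shows that the left side of (21) is at most $t\Phi$. Thus $\Phi\ge\Gamma/(4\sqrt\Lambda)$. Lemmas 1 and 2 give $W\ge\Phi/\sqrt{40}$, and $4\sqrt{40}<26$. □
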